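# Lipschitzian stability of infinite linear inequality systems: the perturbation spaces in which coderivatives are exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** For infinite systems of linear inequalities whose right-hand sides are perturbed in $l_\infty(T)$, the coderivative of the feasible solution map is known to decide the Lipschitz-like property and to give the exact Lipschitzian bound. We characterize the ordered Banach spaces of perturbations in which each of these statements holds for all systems whose right-hand sides depend on the parameter through positive functionals. The decision space is an arbitrary Banach space, and neither bounded coefficients nor a Slater condition is assumed. We find the best constant comparing the coderivative norm with the exact bound, and we show that the coderivative criterion holds for all such systems if and only if the dual cone has an intersection property. For Musielak–Orlicz sequence spaces both answers are computed from one scalar function. In particular, the exact bound formula holds for sub-Gaussian perturbations over every countable probability space, although the positive cone may have empty interior. The criterion holds even in some spaces whose positive cone is not sequentially normally compact. Without an order, the criterion fails for some system in every infinite-dimensional Banach space of parameters.

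**Key words.** semi-infinite and infinite programming, linear inequality systems, Lipschitzian stability, coderivatives, ordered Banach spaces, Musielak–Orlicz spaces

**AMS subject classifications.** 90C34, 49J52, 49J53, 46B40, 46B45

## 1. Introduction

The subject of this paper is the parameterized *infinite* system of linear inequalities

$$\mathcal F(p):=\{x\in X\mid \langle a_i^*,x\rangle\le b_i+\langle c_i^*,p\rangle,\ i\in I\},\qquad p\in P, \tag{1.1}$$

where $I$ is any index set, and the *decision space* $X$ and the *parameter space* $P$ are real Banach spaces. We make the following standing assumptions.

- The space $P$ is ordered by a closed convex cone $K\ne P$, with dual cone $K^+:=\{u\in P^*\mid u\ge0\text{ on }K\}$. The choice $K=\{0\}$ is allowed.
- The coefficients $a_i^*\in X^*$, $b_i\in\mathbb R$, and $c_i^*\in K^+$ are fixed. None of these families need be bounded.
- The nominal parameter is $p=0$, and $\bar x\in\mathcal F(0)$ is the reference solution.

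We call (1.1) a *$K$-system*. By the Hahn–Banach theorem, $K$-systems describe exactly the mappings with closed convex graph such that $\mathcal F(p)\subset\mathcal F(p+k)$ for $k\in K$. They therefore cover convex inequalities, block perturbations, and unperturbed closed convex constraints. When $P$ is a space of functions on a set $T$ with the pointwise order, the basic case is the *canonical system*

$$\mathcal F(p)=\{x\in X\mid \langle a_t^*,x\rangle\le b_t+p_t,\ t\in T\}. \tag{1.2}$$

Our goal is to determine the scope of the *coderivative criterion* and of the *exact bound formula*:

$$\mathcal F\text{ is Lipschitz-like around }(0,\bar x)\iff D^*\mathcal F(0,\bar x)(0)=\{0\}, \tag{C}$$

$$\operatorname{lip}\mathcal F(0,\bar x)=\|D^*\mathcal F(0,\bar x)\|. \tag{E}$$

Cánovas, López, Mordukhovich, and Parra [2] proved (C) for (1.2) with $P=l_\infty(T)$. Their main result [2, Theorem 4.6 and Corollary 4.7] is (E), with an expression through the initial data, under the strong Slater condition and boundedness of $\{a_t^*\}$. In [3, 4] they treated block perturbations and convex inequalities and dropped boundedness for reflexive $X$. Ioffe and Sekiguchi [8] obtained a limiting formula for the rate of regularity of a general convex-graph mapping. They called (E), stated for the inverse mapping, *perfect regularity* and gave sufficient conditions for it; see also [4, Remark 13]. Ioffe [7] applied this approach to convex inequalities perturbed in $l_\infty(T)$ together with linear equations. Mordukhovich and Nghia [11] derived further exact bound formulas for convex multifunctions and infinite systems. For nonconvex mappings between Asplund spaces, (C) is available under a sequential normal compactness assumption, and (E) for finite-dimensional parameters [10, Theorem 4.10].

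As far as we know, the parameter spaces in which (C) or (E) holds for all systems have not been identified. We prove the following.

1. An explicit constant $\kappa(P,K)\in[0,1]$ is the largest number with $\kappa\operatorname{lip}\mathcal F(0,\bar x)\le\|D^*\mathcal F(0,\bar x)\|$ for all $K$-systems. Thus (E) holds for all of them if and only if $\kappa(P,K)=1$ (Theorem 3.3).
2. Criterion (C) holds for all $K$-systems if and only if every decreasing sequence of nonzero weak\* closed convex subcones of $K^+$ has a nonzero common element (Theorem 4.2). For $K=\{0\}$ this happens only when $\dim P<\infty$ (Theorem 4.4).
3. For a Musielak–Orlicz sequence space, both questions are settled by the function $\Lambda$ in (5.2). Formula (E) holds for all systems exactly when $\Lambda$ vanishes, and (C) exactly when $\Lambda$ decays at zero faster than every power. These conditions remain necessary for canonical systems, with $X$ ranging over Banach spaces (Theorem 5.7).

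The third result extends the main theorem of [2] to spaces of unbounded perturbations, such as sub-Gaussian ones. The proofs for $l_\infty(T)$ use the constant function $1$, on which every positive functional attains its norm. In the new cases the origin may lie in the weak\* closure of the positive unit functionals, so there is no such element.

Section 2 collects definitions and two essentially known formulas. Sections 3, 4, and 5 prove the three results above in order, and section 5 ends with examples.

Throughout, $\mathbb B$ is the closed unit ball, $w^*$ is the weak\* topology, $\operatorname{cl}^*$ is the weak\* closure, and $\operatorname{cone}$ is the conic convex hull. We write $\chi_A$ for the characteristic function of $A$ and $\delta_t$ for evaluation at $t$. A *positive unit sequence* is a sequence of norm-one elements of $K^+$. We put $0\cdot\infty:=0$.

## 2. Basic notions and preliminaries

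The mapping $\mathcal F$ is *Lipschitz-like* around $(0,\bar x)$ with modulus $\ell\ge0$ if, for some neighborhoods $U$ of $0$ and $V$ of $\bar x$,

$$\mathcal F(p)\cap V\subset\mathcal F(p')+\ell\|p-p'\|\mathbb B\quad\text{for all }p,p'\in U.$$

The infimum of such moduli is the *exact Lipschitzian bound* $\operatorname{lip}\mathcal F(0,\bar x)\in[0,\infty]$. Since the graph is convex, the *coderivative* is

$$D^*\mathcal F(0,\bar x)(x^*)=\{p^*\in P^*\mid\langle p^*,p\rangle\le\langle x^*,x-\bar x\rangle\text{ for all }(p,x)\in\operatorname{gph}\mathcal F\}.$$

Its norm is the supremum of $\|p^*\|$ over $p^*\in D^*\mathcal F(0,\bar x)(x^*)$ and $\|x^*\|\le1$. By separation,

$$D^*\mathcal F(0,\bar x)(0)=\{0\}\iff\operatorname{cone}(\operatorname{dom}\mathcal F)\text{ is dense in }P. \tag{2.1}$$

The Lipschitz-like property forces $0\in\operatorname{int}(\operatorname{dom}\mathcal F)$, so the implication "$\Rightarrow$" in (C) always holds.

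For $\varepsilon\ge0$, let $\Delta_\varepsilon$ be the set of those $u\in P^*$ for which some $x^*\in X^*$ with $\|x^*\|\le1$ satisfies

$$\langle x^*,x-\bar x\rangle\le\varepsilon+\langle u,p\rangle\quad\text{for all }(p,x)\in\operatorname{gph}\mathcal F, \tag{2.2}$$

and put $r(\varepsilon):=\sup\{\|u\|\mid u\in\Delta_\varepsilon\}$. These sets are convex, contain $0$, and increase with $\varepsilon$. They lie in $K^+$ because $K\times\{\bar x\}\subset\operatorname{gph}\mathcal F$. Weak\* compactness of the unit ball of $X^*$ shows that they are $w^*$-closed and that $\bigcap_{\varepsilon>0}\Delta_\varepsilon=\Delta_0$. Directly from (2.2),

$$\langle u,-p\rangle\le\varepsilon+\operatorname{dist}(\bar x;\mathcal F(p))\quad\text{for all }u\in\Delta_\varepsilon,\ p\in P. \tag{2.3}$$

The first lemma transfers the argument of [2, Theorem 3.2] to (1.1).

**Lemma 2.1** (coderivative norm via the initial data). *For every $K$-system,*

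$$\|D^*\mathcal F(0,\bar x)\|=r(0)=\sup\big\{\|u\|\ \big|\ (u,x^*,\langle x^*,\bar x\rangle)\in\operatorname{cl}^*\operatorname{cone}\{(c_i^*,a_i^*,b_i)\mid i\in I\},\ \|x^*\|\le1\big\}. \tag{2.4}$$

*Proof.* The first equality is the definition after a change of signs. The extended Farkas lemma [2, Lemma 2.1] states that a linear inequality follows from a consistent linear system in a Banach space if and only if its coefficient vector lies in the $w^*$-closed convex cone generated by those of the system and of the inequality $0\le1$. Apply it in the variables $(-p,x)$. Then (2.2) with $\varepsilon=0$ holds if and only if $(u,x^*,\langle x^*,\bar x\rangle)$ is the $w^*$-limit of a net of nonnegative combinations of the vectors $(c_i^*,a_i^*,b_i)$ and $(0,0,1)$. Evaluating this net at $(0,\bar x,-1)$ and using $\bar x\in\mathcal F(0)$, we see that the coefficients of $(0,0,1)$ tend to zero. That vector can thus be omitted. ∎

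Formulas of the next type go back to [8]; see also [11]. We give a proof by separation and the Lyusternik–Graves iteration.

**Lemma 2.2** (limiting formula for the exact bound). *For every $K$-system, $\operatorname{lip}\mathcal F(0,\bar x)=\inf_{\varepsilon>0}r(\varepsilon)$.*

*Proof.* If $\ell$ is a Lipschitzian modulus, there is $s>0$ with $\operatorname{dist}(\bar x;\mathcal F(p))\le\ell s$ for $\|p\|\le s$. By (2.3), $r(\varepsilon)\le\ell+\varepsilon/s$. This gives "$\ge$".

Conversely, let $\varepsilon>0$, $r(\varepsilon)<\ell<\infty$, and $\theta\in(0,1)$. Take $(p,x)\in\operatorname{gph}\mathcal F$ and $\hat p\in P$ with $\|x-\bar x\|+\ell\|\hat p\|\le\varepsilon$, and put $d:=\|p-\hat p\|$. We claim that the graph meets $(\hat p+\theta d\mathbb B)\times(x+\ell d\mathbb B)$. Otherwise $d>0$, and separation gives $(u,x^*)\ne0$ such that

$$\langle x^*,x'\rangle-\langle u,p'\rangle\le\langle x^*,x\rangle-\langle u,\hat p\rangle-\ell d\|x^*\|-\theta d\|u\|\quad\text{for all }(p',x')\in\operatorname{gph}\mathcal F.$$

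The choice $(p',x')=(p,x)$ yields $\ell\|x^*\|\le\|u\|$. We may therefore rescale so that $\|u\|=\ell$ and $\|x^*\|\le1$. The displayed inequality then implies (2.2), which contradicts $r(\varepsilon)<\ell$.

Now assume $\|x-\bar x\|+\ell d/(1-\theta)+\ell\|\hat p\|\le\varepsilon$. This holds whenever $(p,\hat p,x)$ is close to $(0,0,\bar x)$. Iterating the claim from $(p_0,x_0)=(p,x)$ gives points $(p_k,x_k)\in\operatorname{gph}\mathcal F$ with $\|p_k-\hat p\|\le\theta^kd$ and $\|x_{k+1}-x_k\|\le\ell\theta^kd$. The limit of $x_k$ belongs to $\mathcal F(\hat p)$ and lies within $\ell d/(1-\theta)$ of $x$. Thus $\operatorname{lip}\mathcal F(0,\bar x)\le\ell/(1-\theta)$, and "$\le$" follows. ∎

## 3. Comparing coderivative norms with exact Lipschitzian bounds

By Lemmas 2.1 and 2.2, formula (E) can fail only through a loss of norm under weak\* limits. Since $\varepsilon$ is a real parameter, it suffices to measure this loss along *sequences*, even when $P$ is nonseparable.

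**Definition 3.1** (norm retention constant). For a positive unit sequence $(u_n)$ let

$$\gamma(u_n):=\sup_{\|p\|\le1}\ \limsup_{n\to\infty}\,\langle u_n,p\rangle .$$

We denote by $\kappa(P,K)\in[0,1]$ the infimum of $\gamma(u_n)$ over all such sequences.

By the Alaoglu–Bourbaki theorem, $\gamma(u_n)$ is the supremum of the norms of the $w^*$-cluster points of $(u_n)$. Given also positive numbers $\varepsilon_n\to0$, define

$$g(p):=\inf_n\,[\varepsilon_n+\langle u_n,p\rangle]. \tag{3.1}$$

Borwein and Fabian [1] used functions of this kind to distinguish Gâteaux from Fréchet differentiability.

**Lemma 3.2** (test systems). *Let $g$ be given by (3.1), and let $\eta\in[0,1]$. Suppose that a $K$-system satisfies $u_n\in\Delta_{\varepsilon_n}$ for all $n$ and*

$$\operatorname{dist}(\bar x;\mathcal F(p))\le\max\{-g(p),\eta\|p\|\}\quad\text{for }\|p\|\le1 .$$

*Then $\operatorname{lip}\mathcal F(0,\bar x)=1$ and $\|D^*\mathcal F(0,\bar x)\|\le\max\{\gamma(u_n),\eta\}$.*

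*Proof.* Since $-g(p)\le\|p\|$, the assumptions and (2.3) give $1\le r(\varepsilon)\le1+\varepsilon$ for $\varepsilon>0$. Hence the exact bound equals $1$. For $u\in\Delta_0$, $\|p\|\le1$, and $s\in(0,1]$, apply (2.3) at $-sp$ to get

$$\langle u,p\rangle\le\max\Big\{\sup_n\big[\langle u_n,p\rangle-\varepsilon_n/s\big],\ \eta\Big\}.$$

As $s\downarrow0$, each term under the supremum tends to $-\infty$, so any finite number of them can be discarded. Therefore $\langle u,p\rangle\le\max\{\limsup_n\langle u_n,p\rangle,\eta\}$. ∎

**Theorem 3.3** (sharp comparison). *Every $K$-system satisfies*

$$\kappa(P,K)\operatorname{lip}\mathcal F(0,\bar x)\le\|D^*\mathcal F(0,\bar x)\|\le\operatorname{lip}\mathcal F(0,\bar x). \tag{3.2}$$

*For each fixed $X\ne\{0\}$, the constant $\kappa(P,K)$ cannot be increased, even among countable Lipschitz-like systems with bounded coefficients. Consequently, (E) holds for all $K$-systems if and only if $\kappa(P,K)=1$, and then the exact bound is given by the data formula (2.4).*

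*Proof.* The right inequality follows from Lemmas 2.1 and 2.2. For the left one, let $0<\ell<\operatorname{lip}\mathcal F(0,\bar x)$. By Lemma 2.2 and convexity, there is a positive unit sequence with $\ell u_n\in\Delta_{1/n}$. Every $w^*$-cluster point of $(\ell u_n)$ lies in $\bigcap_{\varepsilon>0}\Delta_\varepsilon=\Delta_0$. Hence $r(0)\ge\ell\gamma(u_n)\ge\ell\kappa(P,K)$, and (3.2) follows.

For sharpness, take any positive unit sequence $(u_n)$ and any $a^*\in X^*$ of norm one. Consider the system

$$\langle a^*,x\rangle\le1/n+\langle u_n,p\rangle,\qquad n\in\mathbb N,$$

at $\bar x=0$. With $\varepsilon_n=1/n$ we have $u_n\in\Delta_{\varepsilon_n}$ and $\operatorname{dist}(0;\mathcal F(p))=\max\{-g(p),0\}$. By Lemma 3.2, the exact bound is $1$ and the coderivative norm is at most $\gamma(u_n)$. ∎

*Remark 3.4* (the known cases). Clearly $\kappa=1$ if $\dim P<\infty$. Also $\kappa=1$ if some $e\in\mathbb B$ satisfies $e-\mathbb B\subset K$, because then $\langle u,e\rangle=\|u\|$ on $K^+$. This covers $l_\infty(T)$. For canonical systems in that space, dividing the triples in (2.4) by $\langle u,e\rangle$ gives

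$$\operatorname{lip}\mathcal F(0,\bar x)=\sup\big\{\|x^*\|^{-1}\ \big|\ (x^*,\langle x^*,\bar x\rangle)\in\operatorname{cl}^*\operatorname{co}\{(a_t^*,b_t)\mid t\in T\}\big\},$$

where $\sup\emptyset:=0$ and $0^{-1}:=\infty$. This is the formula of [2, 3] without their additional assumptions. We do not regard this case as new; compare [7, 8, 11].

## 4. Characterizations of the coderivative criterion

We now show that (C) is governed by a weaker property of the parameter space. The following notion is a one-sided counterpart of the strongly normal sequences studied in connection with separable quotients [15].

**Definition 4.1** (thin sequences). A positive unit sequence $(u_n)$ is *thin* if, for some positive numbers $\varepsilon_n\to0$, the convex cone

$$G:=\Big\{p\in P\ \Big|\ \sup_n\,\langle u_n,p\rangle/\varepsilon_n<\infty\Big\} \tag{4.1}$$

is dense in $P$.

Subsequences of thin sequences are thin. A thin sequence is $w^*$-null, because the inequality $\limsup_n\langle u_n,p\rangle\le0$ extends from $G$ to $P$ by density.

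**Theorem 4.2** (validity of the coderivative criterion). *For every Banach space $X$ the following are equivalent:*

(i) *Criterion (C) holds for all $K$-systems with decision space $X$.*

(ii) *The cone $K^+$ contains no thin sequence.*

(iii) *Every decreasing sequence of $w^*$-closed convex cones $Q_n\subset K^+$ with $Q_n\neq\{0\}$ satisfies $\bigcap_nQ_n\ne\{0\}$.*

*Proof.* (i)⇒(ii). Let $(u_n)$ be thin, and consider the system $0\le\varepsilon_n+\langle u_n,p\rangle$, $n\in\mathbb N$. Its domain is $\Omega:=\{p\mid g(p)\ge0\}$. The set $\operatorname{cone}\Omega=-G$ is dense, whereas $0\notin\operatorname{int}\Omega$ because $\varepsilon_n\to0$. By (2.1), criterion (C) fails.

(ii)⇒(i). Suppose that $\mathcal F$ is not Lipschitz-like around $(0,\bar x)$. Lemma 2.2 gives $r(1)=\infty$, so there is a positive unit sequence with $nu_n\in\Delta_1$. Form $G$ with $\varepsilon_n=1/n$. By (2.3), $-\operatorname{dom}\mathcal F\subset G$. Since $G$ is not dense, (2.1) shows that $D^*\mathcal F(0,\bar x)(0)\ne\{0\}$.

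(ii)⇒(iii). Choose unit vectors $u_n\in Q_n$ and let $\varepsilon_n=1/n$. Then $G$ contains the polar cone in $P$ of each $Q_n$. By (ii), some $u\ne0$ is nonpositive on $G$. The bipolar theorem gives $u\in Q_n$ for all $n$.

(iii)⇒(ii). Take a positive unit sequence $(u_n)$ and positive numbers $\varepsilon_n\to0$. By the uniform boundedness principle, there are $q\in P$ and a subsequence with $\langle u_{n_k},q\rangle/\varepsilon_{n_k}\to+\infty$. By (iii), some $u\ne0$ belongs to $\operatorname{cl}^*\operatorname{cone}\{u_{n_k}\mid k\ge N\}$ for every $N$. If $p\in G$ and $\eta>0$, then $\langle u_{n_k},p-\eta q\rangle\le0$ for large $k$, and so $\langle u,p-\eta q\rangle\le0$. Letting $\eta\downarrow0$ shows that $u\le0$ on $G$. Hence $G$ is not dense. ∎

Next we compare these conditions with the requirement that

$$\text{no positive unit sequence is }w^*\text{-null.} \tag{4.2}$$

It holds whenever $K$ is sequentially normally compact at the origin in the sense of [10]. For Banach lattices it is called the dual positive Schur property [16].

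**Proposition 4.3** (relation to normal compactness). *If $\kappa(P,K)>0$, then (4.2) holds. If (4.2) holds, then (C) holds for all $K$-systems. For separable $P$ the three properties are equivalent.*

*Proof.* The first implication is immediate, and the second holds because thin sequences are $w^*$-null. Let $\{p_j\}$ be a dense sequence in $P$, and let $\kappa(P,K)=0$. For each $n$, a positive unit sequence with sufficiently small $\gamma$ has a term $u_n$ with $\langle u_n,p_j\rangle\le1/n$ for all $j\le n$. The resulting sequence $(u_n)$ is thin, since the cone (4.1) with $\varepsilon_n=1/n$ contains every $p_j$. ∎

Example 5.10 will show that (4.2) is not necessary in general. Some order structure is necessary, however. Counterexamples to (C) are known in separable spaces [10, Chapter 4], and the next theorem provides them without separability.

**Theorem 4.4** (failure of the criterion without an order). *If the closed linear span of $K$ has infinite codimension in $P$, then (C) fails for some $K$-system and $\kappa(P,K)=0$. In particular, for $X\ne\{0\}$, each of (C) and (E) holds for all mappings $P\rightrightarrows X$ with closed convex graph if and only if $\dim P<\infty$.*

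*Proof.* Let $L$ be the closed span of $K$. Then $(P/L)^*$ is $w^*$-homeomorphic to the $w^*$-closed subspace $L^\perp\subset K^+$. By Theorem 4.2 and Proposition 4.3, it therefore suffices to disprove condition (iii) when $K=\{0\}$ and $\dim P=\infty$.

Suppose first that some $w^*$-null sequence $(v_n)$ in $P^*$ is not weakly null. After passing to a subsequence, there is $p^{**}\in P^{**}$ with $\langle p^{**},v_n\rangle\ge1$ for all $n$. The operator $R\colon l_1\to P^*$, $R\lambda:=\sum_n\lambda_nv_n$, is $w^*$-continuous, being the adjoint of $p\mapsto(\langle v_n,p\rangle)\in c_0$. Moreover,

$$\|\lambda\|_1\le\|p^{**}\|\,\|R\lambda\|\quad\text{for }\lambda\ge0. \tag{4.3}$$

Consider the nonzero convex cones $Q_N:=\{R\lambda\mid\lambda\ge0,\ \lambda_n=0\text{ for }n<N\}$. By (4.3), their intersections with closed balls are $w^*$-compact. They are thus $w^*$-closed by the Krein–Šmulian theorem. If $u$ lies in all of them, then (4.3) gives

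$$|\langle u,p\rangle|\le\|p^{**}\|\,\|u\|\sup_{n\ge N}|\langle v_n,p\rangle|\to0\quad\text{for every }p\in P .$$

Hence $u=0$.

In the remaining case $P$ is, by definition, a Grothendieck space. Such a space is reflexive or contains a copy of $l_1$ [6, Corollary 3.1.11]. A Banach space containing $l_1$ has a quotient isomorphic to $l_2$ [5, Chapter 4]. In both situations $P^*$ has an infinite-dimensional reflexive subspace. Take a basic sequence $(v_n)$ in it, and let $Q_N$ be the norm-closed span of $\{v_n\mid n\ge N\}$. The balls of $Q_N$ are weakly compact, so $Q_N$ is again $w^*$-closed. Finally, $\bigcap_NQ_N=\{0\}$ because the sequence is basic. ∎

*Remark 4.5* (nonsupport points). Theorem 4.4 yields, in every infinite-dimensional Banach space, a closed convex set $\Omega\ni0$ such that $\operatorname{cone}\Omega$ is dense and $0\notin\operatorname{int}\Omega$. The existence of a *symmetric* set of this kind is equivalent to the existence of an infinite-dimensional separable quotient [14]. According to the preprint [13], the statement that such quotients always exist is independent of ZFC, relative to the consistency of a measurable cardinal. We use neither result.

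## 5. Computing the stability conditions in Musielak–Orlicz spaces

Let $T$ be an infinite set. For $t\in T$, let $\varphi_t\colon[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\varphi_t(0)=0$, and neither identically $0$ nor identically $\infty$ on $(0,\infty)$. For $p\in\mathbb R^T$ put

$$\rho(p):=\sum_{t\in T}\varphi_t(|p_t|),\qquad\|p\|:=\inf\{s>0\mid\rho(p/s)\le1\}.$$

In this section $P=l_\Phi(T):=\{p\mid\|p\|<\infty\}$ is the *Musielak–Orlicz sequence space* [12], and $K$ is its cone of nonnegative functions. It is a Banach lattice with unit ball $\{\rho\le1\}$, the functionals $\delta_t$ are continuous, and $\|p\|\le\max\{1,\rho(p)\}$. Each $\varphi_t$ is nondecreasing, left continuous, and tends to $\infty$. Hence, for $p_k\ge0$ with $\sum_k\rho(p_k)<\infty$,

$$\sup_kp_k\in P\quad\text{and}\quad\rho\big(\sup_kp_k\big)\le\sum_k\rho(p_k). \tag{5.1}$$

For $\theta\in[0,1)$ and finite $S\subset T$ define

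$$\Lambda_S(\theta):=\sup\{\rho(\theta p)\mid\rho(p)\le1,\ p=0\text{ on }S\},\qquad\Lambda(\theta):=\inf_{S\text{ finite}}\Lambda_S(\theta). \tag{5.2}$$

The function $\Lambda$ is nondecreasing. We call it *flat* if $\Lambda(\theta)=O(\theta^\alpha)$ as $\theta\downarrow0$ for every $\alpha>0$.

Our main tool is the function

$$\omega_u(s):=\sup\{\langle u,p\rangle\mid\rho(p)\le s\},\qquad u\in K^+,\ s\ge0,$$

where the supremum may be restricted to $p\ge0$. It is finite, nonnegative, concave, and nondecreasing. Also $\omega_u(1)=\|u\|$, and $|\omega_u-\omega_v|\le\|u-v\|$ on $[0,1]$.

A *block* on a finite set $B\subset T$ is a nonnegative combination of the $\delta_t$, $t\in B$. For a block the supremum is attained at some $p\ge0$ supported in $B$. Since $\rho$ is additive over disjoint supports, blocks $u_1,\dots,u_m$ on pairwise disjoint sets satisfy

$$\omega_{u_1+\dots+u_m}(s)=\sup\Big\{\sum_n\omega_{u_n}(\tau_n)\ \Big|\ \tau_n\ge0,\ \sum_n\tau_n\le s\Big\}. \tag{5.3}$$

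**Lemma 5.1** (profiles). *Given a positive unit sequence, there are a subsequence $(u_n)$ and a continuous concave nondecreasing function $w\colon[0,1]\to[0,1]$ with $w(1)=1$, called its profile, such that $\omega_{u_n}\to w$ pointwise on $(0,1]$ and*

$$\limsup_n\ \sup_{[0,1]}\,(\omega_{u_n}-w)\le0. \tag{5.4}$$

*Proof.* Helly's selection theorem gives a pointwise limit $w$ on $(0,1]$. It is concave and nondecreasing, hence continuous there. Put $w(0):=w(0+)$. Monotone functions that converge pointwise to a continuous function on a compact interval converge uniformly, so the convergence is uniform on each $[\eta,1]$ with $\eta>0$. On $[0,\eta]$ we have $\omega_{u_n}-w\le\omega_{u_n}(\eta)-w(0)$. Letting $n\to\infty$ and then $\eta\downarrow0$ gives (5.4). ∎

**Lemma 5.2** (blocks detected by $\Lambda$). *Let $\Lambda(\theta)>s>0$. Outside any finite set there are norm-one blocks $u_1,u_2,\dots$ on pairwise disjoint sets such that $\omega_{u_n}(s)\le\theta$.*

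*Proof.* It suffices to find one such block outside a given finite set $S$. By (5.2) and truncation, there is $p\ge0$ with finite support $B\subset T\setminus S$ such that $\rho(p)\le1$ and $\rho(\theta p)>s$. Strictly separate $\theta p$ from the compact convex set $\{q\in\mathbb R^B\mid\rho(q)\le s\}$. This set is invariant under sign changes and $p\ge0$, so the coefficients of the separating functional may be replaced by their absolute values. After normalization we obtain a block $u$ with $\omega_u(s)<\langle u,\theta p\rangle\le\theta$. ∎

**Proposition 5.3** (computing the constant). *We have $\kappa(P,K)=\sup\{\theta\in[0,1)\mid\Lambda(\theta)=0\}$. If $\kappa(P,K)<\theta<1$, some sequence of norm-one blocks on disjoint sets satisfies $\gamma(u_n)\le\theta$.*

*Proof.* Let $\Lambda(\theta)>s>0$, and take blocks $u_n$ on sets $B_n$ from Lemma 5.2. If $\|p\|\le1$, then $\rho(p\chi_{B_n})\le s$ for large $n$, and so $\langle u_n,p\rangle\le\theta$ for such $n$. Thus $\gamma(u_n)\le\theta$.

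It remains to show that $\Lambda(\theta)=0$ implies $\gamma(u_n)\ge\theta$ for every positive unit sequence. Fix $\eta>0$. Choose $p_n\ge0$ with $\rho(p_n)\le1$ and $\langle u_n,p_n\rangle\to1$, and finite sets $S_k$ with $\Lambda_{S_k}(\theta)\le2^{-k}\eta$. Along a subsequence, $p_n$ converges pointwise on the countable set $\bigcup_kS_k$. Extend the limit by zero and call it $q$. Fatou's lemma gives $\rho(q)\le1$.

Select $n_1<n_2<\cdots$ with $\|(p_{n_k}-q)\chi_{S_k}\|\le1/k$. Let $p$ be the pointwise supremum of $q$ and all the functions $\theta p_{n_k}\chi_{T\setminus S_k}$. By (5.1), $\rho(p)\le1+\eta$, so $\|p\|\le1+\eta$. Moreover,

$$p\ge\theta p_{n_k}-|p_{n_k}-q|\chi_{S_k}\quad\text{for all }k.$$

Positivity of $u_{n_k}$ yields $\limsup_n\langle u_n,p\rangle\ge\theta$. Hence $\gamma(u_n)\ge\theta/(1+\eta)$, and we let $\eta\downarrow0$. ∎

The next two propositions decide when thin sequences exist.

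**Proposition 5.4** (flatness excludes thin sequences). *If $\Lambda$ is flat, then $K^+$ contains no thin sequence.*

*Proof.* Suppose that $(u_n)$ is thin, with $\varepsilon_n$ and $G$ as in (4.1). We may assume that it has a profile $w$. Recall that $(u_n)$ is $w^*$-null. We will construct a nonzero functional that is nonpositive on $G$.

*Step 1: $w(0)=0$.* Otherwise there are $n_1<n_2<\cdots$ and $p_k\ge0$ with $\rho(p_k)\le2^{-k}$ and $\langle u_{n_k},p_k\rangle\ge w(0)/2$. By (5.1), $p:=\sup_kp_k$ belongs to $P$. Then $\langle u_{n_k},p\rangle\ge w(0)/2$ for all $k$, which is impossible.

*Step 2: reduction to blocks.* For $u\in K^+$, let $u\chi_A$ denote the functional $p\mapsto\langle u,p\chi_A\rangle$, and put $\sigma(u):=\inf_{S\text{ finite}}\|u\chi_{T\setminus S}\|$. We claim that

$$\sigma(u)\le\omega_u(s)\quad\text{for all }s>0. \tag{5.5}$$

Suppose instead that $\sigma(u)>\omega_u(s)+\beta$ with $\beta>0$. For any finite $S$ there is $p\ge0$ vanishing on $S$ with $\rho(p)\le1$ and $\langle u,p\rangle>\omega_u(s)+\beta$. Choosing a finite $B$ with $\rho(p\chi_{T\setminus B})\le s$, we get $\langle u,p\chi_B\rangle>\beta$. Thus outside any finite set there are infinitely many disjointly and finitely supported $p_j\ge0$ with $\rho(p_j)\le1$ and $\langle u,p_j\rangle>\beta$.

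For large $m$, flatness provides $S$ with $\Lambda_S(m^{-1/2})\le1/m$. Taking the $p_j$ outside $S$ gives $\rho(m^{-1/2}\sum_{j\le m}p_j)\le1$. Hence $\|u\|\ge\beta\sqrt m$ for all large $m$. This contradiction proves (5.5).

By (5.5) and Step 1, $\sigma(u_n)\to0$. Also $\|u_n\chi_S\|\to0$ for each finite $S$. We can therefore select inductively a subsequence, not relabeled, and disjoint finite sets $B_n$ such that the blocks $v_n:=u_n\chi_{B_n}$ satisfy $\|u_n-v_n\|\le2^{-n}$, while $\varepsilon_n\le2^{-n}$. Then $\omega_{v_n}\to w$ on $(0,1]$, and each $p\in G$ admits $C_p\ge0$ with

$$\langle v_n,p\rangle\le C_p2^{-n}\quad\text{for all }n. \tag{5.6}$$

*Step 3: for each integer $M\ge2$ there is $m\in\mathbb N$ with $w(1/m)\le2w(1/(Mm))$.* Otherwise induction gives $w(M^{-j})\le2^{-j}$ for all $j$. Take $p_n\ge0$ supported in $B_n$ with $\rho(p_n)\le1$ and $\langle v_n,p_n\rangle=\|v_n\|\to1$. For fixed $j\ge2$ and large $n$ we have $\langle v_n,2^{1-j}p_n\rangle>\omega_{v_n}(M^{-j})$, and so $\rho(2^{1-j}p_n)>M^{-j}$. As the sets $B_n$ are disjoint, $\Lambda(2^{1-j})\ge M^{-j}$ for all $j\ge2$. This contradicts flatness.

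*Step 4: the functional.* For $k\in\mathbb N$, let $m_k$ be given by Step 3 with $M=2^k$, and put $s_k:=2^{-k}/m_k$. Concavity gives $w(s_k)\ge s_k>0$. Choose a set $A_k$ of $m_k$ indices so large that, for $n\in A_k$,

$$\omega_{v_n}(s_k)\ge\tfrac12w(s_k),\qquad\omega_{v_n}(1/m_k)\le3w(s_k),\qquad2^{-n}\le w(s_k)/k. \tag{5.7}$$

Define

$$z_k:=\frac1{m_kw(s_k)}\sum_{n\in A_k}v_n .$$

Concavity and monotonicity give $\omega_{v_n}(\tau)\le(1+m_k\tau)\,\omega_{v_n}(1/m_k)$ for $\tau\ge0$. Together with (5.3) and (5.7), this yields $\|z_k\|\le6$.

By the first inequality in (5.7), there is $q_k\ge0$ with $\rho(q_k)\le m_ks_k=2^{-k}$ and $\langle z_k,q_k\rangle\ge1/2$. Then $q:=\sup_kq_k\in P$ satisfies $\langle z_k,q\rangle\ge1/2$ for all $k$. So $(z_k)$ has a $w^*$-cluster point $z\ne0$. For $p\in G$, (5.6) and (5.7) give $\langle z_k,p\rangle\le C_p/k$. Thus $z\le0$ on $G$, which contradicts the density of $G$. ∎

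The converse rests on a sum of dilated copies of blocks. Averaging over dilations is a classical device for finding $l_\alpha$ subspaces of Orlicz sequence spaces [9, section 4.a].

**Proposition 5.5** (construction of thin sequences). *If $\Lambda$ is not flat, there is a thin sequence of blocks on pairwise disjoint sets.*

*Proof.* There are $\alpha\in\mathbb N$ and arbitrarily small $\theta>0$ with $\Lambda(\theta)>\theta^\alpha$. Put $m:=16^\alpha$. Placing such $\theta$ in an interval $(4^{-J-1},4^{-J}]$ with $J\ge1$, we see that

$$\Lambda(4^{-J})>m^{-J}\quad\text{for infinitely many }J\in\mathbb N. \tag{5.8}$$

*Step 1: for each $\eta\in(0,1)$ there is, outside any finite set, a norm-one block $v$ with*

$$2\omega_v(s/m)\le\omega_v(s)+\eta\quad\text{for all }s\in[\eta,1]. \tag{5.9}$$

Fix $J$ as in (5.8) with $2^{-J}\le\eta/2$. Lemmas 5.1 and 5.2 give norm-one blocks $u_n$ on disjoint sets, outside the given finite set, whose profile satisfies $w(m^{-J})\le4^{-J}$. For $N\in\mathbb N$, choose disjoint sets $A_0,\dots,A_{J-1}$ of integers $n\ge N$ with $|A_j|=m^j$. Define

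$$z_N:=\sum_{j=0}^{J-1}\Big(\frac2m\Big)^j\sum_{n\in A_j}u_n,\qquad W(s):=\max\Big\{\sum_{j=0}^{J-1}2^jw(s_jm^{-j})\ \Big|\ s_j\ge0,\ \sum_js_j\le s\Big\}.$$

We claim that $\omega_{z_N}(s)\to W(s)$ for $s\in(0,1]$. The upper estimate follows from (5.3), (5.4), and Jensen's inequality on each $A_j$. For the lower estimate, take all $s_j>0$ and use $\tau_n=s_jm^{-j}$, $n\in A_j$, in (5.3). Such choices suffice because $w$ is continuous. As in Lemma 5.1, the convergence is uniform on $[\eta/m,1]$.

Shifting the summation index gives, for $s\in(0,1]$,

$$2W(s/m)=\max\Big\{\sum_{j=1}^{J}2^jw(s_jm^{-j})\ \Big|\ s_j\ge0,\ \sum_js_j\le s\Big\}\le W(s)+2^Jw(m^{-J})\le W(s)+\frac\eta2 .$$

Thus $z_N$ satisfies (5.9) for large $N$. Since $\|z_N\|\ge1$, so does $v:=z_N/\|z_N\|$.

*Step 2: thinness.* Choose norm-one blocks $v_n$ on disjoint sets $B_n$ that satisfy (5.9) with $\eta=\varepsilon_n:=2^{-n}$, and form the cone $G$. Let $\|p\|\le1$ and $k\in\mathbb N$. The numbers $s_n:=\rho(p\chi_{B_n})+2^{-n}$ are summable, so $m^k\sum_{n\ge N}s_n\le1$ for some $N$. For $n\ge N$, apply (5.9) at $s=ms_n,\dots,m^ks_n$ to obtain

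$$\langle v_n,p\rangle\le\omega_{v_n}(s_n)\le2^{-k}\omega_{v_n}(m^ks_n)+2^{-n}.$$

Let $q_n\ge0$, supported in $B_n$, attain $\omega_{v_n}(m^ks_n)$. The pointwise sum $q:=\sum_{n\ge N}q_n$ has $\rho(q)\le1$, and $\langle v_n,p-2^{-k}q\rangle\le2^{-n}$ for $n\ge N$. Hence $p-2^{-k}q\in G$. Since $k$ is arbitrary and $G$ is a cone, $G$ is dense. ∎

Auxiliary decision variables let us realize these blocks within the class (1.2).

**Lemma 5.6** (canonical realization). *Let $u_n$ be norm-one blocks on disjoint sets $B_n$, and let $\eta\in(0,1]$. For a suitable Banach space $X$ there is a canonical system with $\operatorname{lip}\mathcal F(0,0)=1$ and $\|D^*\mathcal F(0,0)\|\le\max\{\gamma(u_n),\eta\}$. If $(u_n)$ is thin, there is also a canonical system violating (C).*

*Proof.* Fix positive numbers $\varepsilon_n\to0$, taken from Definition 4.1 if $(u_n)$ is thin, and define $g$ by (3.1). Choose $e_n\ge0$ supported in $B_n$ with $\|e_n\|=\langle u_n,e_n\rangle=1$. Let $X$ consist of the pairs $(\xi,y)$, where $\xi\in\mathbb R$ and $y=(y_n)$ is a bounded sequence in $P$ with $y_n$ supported in $B_n$ and $\langle u_n,y_n\rangle=0$. This is a Banach space under the norm $\max\{|\xi|,\frac\eta2\sup_n\|y_n\|\}$.

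For $\tau\in\{0,1\}$, define $\mathcal F_\tau(p)$ by

$$y_n+\tau\xi e_n\le\varepsilon_ne_n+p\ \text{ on }B_n\quad(n\in\mathbb N),\qquad0\le\|\delta_t\|+p_t\quad\Big(t\notin\bigcup_nB_n\Big).$$

There is one inequality for each $t\in T$, and the system is canonical. Applying $u_n$ shows that $(\xi,y)\in\mathcal F_\tau(p)$ implies $\tau\xi\le g(p)$. Conversely, if $\|p\|\le1$ and $\tau\xi\le g(p)$, then $(\xi,y)\in\mathcal F_\tau(p)$ for $y_n:=p\chi_{B_n}-\langle u_n,p\rangle e_n$. This choice satisfies $\|y_n\|\le2\|p\|$.

For $\tau=1$, the first implication gives $u_n\in\Delta_{\varepsilon_n}$ with $\langle x^*,(\xi,y)\rangle:=\xi$. The converse, used with $\xi=\min\{g(p),0\}$, gives the distance estimate required in Lemma 3.2. This proves the first assertion.

For $\tau=0$, the domain of $\mathcal F_0$ coincides on $\mathbb B$ with $\Omega=\{g\ge0\}$. If $(u_n)$ is thin, then (C) fails as in the proof of Theorem 4.2. ∎

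We can now state the extension of the main theorem of [2] to this class of spaces.

**Theorem 5.7** (Lipschitzian stability under Musielak–Orlicz perturbations). *Let $P=l_\Phi(T)$ with $T$ infinite, and put $\kappa:=\sup\{\theta\in[0,1)\mid\Lambda(\theta)=0\}$. Consider either the class of all $K$-systems (1.1) or the class of all canonical systems (1.2), with $X$ ranging over Banach spaces. For each of these classes:*

(i) *Every system satisfies $\kappa\operatorname{lip}\mathcal F(0,\bar x)\le\|D^*\mathcal F(0,\bar x)\|\le\operatorname{lip}\mathcal F(0,\bar x)$, and $\kappa$ is the largest such constant.*

(ii) *Formula (E) holds for all systems if and only if $\Lambda=0$ on $[0,1)$. In that case every canonical system satisfies*

$$\operatorname{lip}\mathcal F(0,\bar x)=\sup\big\{\|u\|\ \big|\ (u,x^*,\langle x^*,\bar x\rangle)\in\operatorname{cl}^*\operatorname{cone}\{(\delta_t,a_t^*,b_t)\mid t\in T\},\ \|x^*\|\le1\big\}.$$

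(iii) *Criterion (C) holds for all systems if and only if $\Lambda$ is flat.*

*Proof.* The estimates in (i) follow from Theorem 3.3 and Proposition 5.3. If $\kappa<\theta<1$, Proposition 5.3 and Lemma 5.6 with $\eta=\theta$ give a canonical system with exact bound $1$ and coderivative norm at most $\theta$. If $\kappa=1$, no larger constant is possible, since Lemma 5.6 always provides a canonical system with exact bound $1$. This proves (i), and (ii) follows from (i) and Lemma 2.1. In (iii), sufficiency follows from Proposition 5.4 and Theorem 4.2, and necessity from Proposition 5.5 and Lemma 5.6. ∎

We conclude with examples in which $T=\mathbb N$.

*Example 5.8* (sub-Gaussian and subexponential perturbations). Let $\mu_t>0$ with $\sum_t\mu_t=1$, and let $\varphi_t=\mu_t\psi$, where $\psi(s)=\exp(s^\alpha)-1$ and $\alpha\ge1$. For $\alpha=2$ and $\alpha=1$ we obtain the usual sub-Gaussian and subexponential norms. Given $\theta<1$ and $\eta>0$, there is $C$ with $\psi(\theta s)\le\eta\psi(s)+C$ for all $s\ge0$. Hence $\Lambda_S(\theta)\le\eta+C\sum_{t\notin S}\mu_t$, and so $\Lambda=0$. Both (C) and (E) hold for all systems.

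Now let $\mu_t$ be proportional to $1/(t\log^2(t+1))$. Since $\|\delta_t\|=\psi^{-1}(1/\mu_t)$, we have

$$\sum_t\varphi_t(\theta\|\delta_t\|)\ge\sum_t\big(\mu_t^{1-\theta^\alpha}-\mu_t\big)=\infty\quad\text{for all }\theta\in(0,1).$$

Thus $\inf_t|p_t|/\|\delta_t\|=0$ for every $p\in P$. Applying this to finite sums of absolute values shows that $0\in\operatorname{cl}^*\{\delta_t/\|\delta_t\|\mid t\in T\}$. In particular, $\operatorname{int}K=\emptyset$. So (E) holds for all systems although a net of positive unit functionals is $w^*$-null.

*Example 5.9* (constant and variable exponents). Let $\varphi_t(s)=s^{\alpha_t}$ with $1\le\alpha_t<\infty$. Then $\Lambda_S(\theta)=\sup_{t\notin S}\theta^{\alpha_t}$. If $\alpha_t\to\infty$, however slowly, both (C) and (E) hold for all systems. Otherwise $\kappa=0$, and (C) fails for some canonical system. The latter case includes every $l_\alpha$ with $1\le\alpha<\infty$.

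*Example 5.10* (the criterion without normal compactness). Let $\varphi_t(s)=e^{-1/s}$ for $0<s\le1/2$ and $\varphi_t(s)=\infty$ for $s>1/2$. Since $\varphi_t(\theta s)\le e^{2-2/\theta}\varphi_t(s)$, we have

$$0<e^{-2/\theta}\le\Lambda(\theta)\le e^{2-2/\theta}\quad\text{for }\theta\in(0,1).$$

Hence (C) holds for all systems, while $\kappa=0$. Every element of $P$ tends to zero at infinity, so the positive unit sequence $(2\delta_t)$ is $w^*$-null. Thus (4.2) fails, and $K$ is not sequentially normally compact at the origin.

*Example 5.11* (every constant occurs). For $\beta\in(0,1)$, let $\varphi_t(s)=\max\{s-\beta,0\}/(1-\beta)$. Then $P$ is $l_\infty$ with an equivalent norm, and $\Lambda(\theta)=0$ exactly when $\theta\le\beta$. Criterion (C) holds for all systems, and the best constant in Theorem 5.7(i) is $\kappa=\beta$.
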